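# Exact output space and structural error bounds for monotone reservoir networks of arbitrary size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which rainfall–runoff data a network of reservoirs can reproduce when the number of stores, their connections and their flux laws are all free. Losses are allowed. Each flux must depend only on the two stores it joins, monotonically and without overshoot. For any finite collection of records, started dry or repeated periodically, the closure of the set of model outputs is a convex polytope. It is described by two conditions: runoff increases with past rainfall, and no submodular complexity measure of the runoff exceeds that of the rainfall. Feed-forward tank models approach every point of the polytope.

These conditions do not follow from causality, monotonicity and mass balance. For even $p\ge900$ we construct a catchment with those three properties, with $p$ sub-basins and rainfall independent in time, on which no such network has a Nash–Sutcliffe efficiency above $30/\sqrt p$. For a single rain gauge recording a maximal-length binary sequence of period $N=2^d-1$, with $d$ odd, we obtain a similar failure. For that record, and independent bounded observations, we also obtain a convergence bound of order $1/\sqrt{\log N}$ that is uniform over all the networks.

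**Key words** | complexity, conceptual hydrological models, model output space, structural error, submodular functions, tank model

## INTRODUCTION

In this paper we describe all the hydrographs that monotone reservoir networks can produce from given rainfall. We show that simple tank models already approach all of them, and we exhibit catchments that lie far outside this set.

Pande *et al.* (2012) proposed to measure the complexity of a hydrologic model by the extent of its output space. They analysed interconnected linear reservoirs and argued that such networks can stand in for nonlinear, physically based descriptions of a catchment. They left open how to describe the output space once thresholds and other nonlinearities are admitted. Behind this lies a question about conceptual modelling as a whole. When a model fits badly, can the misfit always be removed by adding stores and changing flux laws?

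Here the output space is the set swept out as the model varies and the rainfall stays fixed. This set governs both the best attainable fit and the tendency to overfit. We work with networks in which each flux increases with the donor storage, decreases with the receiver storage, and does not overshoot. Nothing is assumed about size, topology or length of memory.

The main result, Theorem 2, gives the output space of this whole class on any finite data set. Familiar signatures such as volume, peak flow and flashiness cannot increase from rainfall to runoff. They belong to a larger family of complexity measures with the same property. This family is complete: apart from monotonicity, it is the only restriction.

Theorem 3 answers the question above in the negative. A catchment can be causal, time-invariant, monotone and exactly mass-conserving, and drain within two time steps, while every network in the class explains almost none of the variance of its discharge. The catchment and its spatial rainfall pattern are constructed for this purpose. Theorem 4 treats a single rain gauge.

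## BACKGROUND

Linear responses present no such obstruction. Linear reservoirs and lags approximate every nonnegative unit hydrograph (see Dooge 1959 for this representation). For nonlinear models the evidence has mostly been numerical. Pande *et al.* (2014) estimated the complexity of two standard model structures by simulation. Wang & Gupta (2026) found that letting stores share information improves predictions more than adding uncoupled stores. Xia (2026) built accurate models from conservation, dissipation and aggregation principles, with flux laws that are monotone in the donor and receiver storages. These studies do not determine what the class can represent. Risk bounds for recurrent systems, such as those of Gonon *et al.* (2020), rest on contraction assumptions that are not made here.

Crandall & Tartar (1980) showed that order-preserving, mass-conserving maps are nonexpansive in the $\ell^1$ norm. That statement compares two runs of a system. Theorem 1 compares any number of runs, using the extension of a submodular set function studied by Edmonds (1970) and Lovász (1983).

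The closest mathematical work comes from circuit complexity. Razborov (1992) studied submodular complexity measures of Boolean functions. Robere & Zuiddam (2021) proved that such measures are dual to the amortized size of comparator circuits, and studied circuits that use catalysts. A related duality describes stochastic orders by elementary transfers (Müller 2013). The sufficiency half of Theorem 2 adapts this duality and the use of catalysts. What is added is the treatment of time, feedback and arbitrary two-store flux laws, and the realization by tanks.

The set function in Lemma 2 is not new. Chekuri *et al.* (2026, Theorem 2.12) use a connectivity function of this kind to show that pairwise independent sampling fails for submodular maximization. Dimension counts of this type go back to Smolensky (1987). Lemma 3 is a Gaussian comparison in the manner of Slepian (1962), and the last part of Theorem 4 uses the sharp-threshold argument of Kudekar *et al.* (2017).

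The next section defines the models. The two after it derive the inequalities and show that they are complete. Applications and conclusions follow. Appendix A contains the proofs, and Appendix B states the quoted results.

## A GENERAL NETWORK OF RESERVOIRS

A *model* has finitely many stores with contents $S_i\ge0$. Among them are $p$ inlets and $q$ outlets.

**Assumption A: (1)** In time step $t$, rainfall $u_i(t)\ge0$ is first added to inlet $i$. A fixed finite list of exchanges is then carried out in order. Finally each outlet $j$ is emptied, and the amount removed is the discharge $Q_j(t)$.

**Assumption A: (2)** An exchange replaces the contents $(x,y)$ of two stores by $(x-J,\;y+J)$, where $J=J(x,y)$ satisfies $J(0,0)=0$ and

$$J(x',y')-J(x,y)\le\max\{x'-x,\;y-y',\;0\}\qquad\text{for all }x,y,x',y'\ge0. \tag{1}$$

**Assumption A: (3)** The stores are initially empty.

Condition (1) says that the flux increases with the donor storage, decreases with the receiver storage, and does not overshoot. It gives $-y\le J(x,y)\le x$, so contents stay nonnegative. It also shows that both new contents are nondecreasing in both old contents. Every model is therefore order-preserving. A store that is never drained represents losses.

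Examples are the linear reservoir $J=kx$ with $0\le k\le1$, Darcy exchange $J=k(x-y)$ with $0\le k\le\frac12$, and any storage–discharge curve through the origin with slope in $[0,1]$. Systems of differential equations with Lipschitz, monotone two-store fluxes that vanish between empty stores are limits of models over any finite horizon, by subdivision of the time step. This covers the networks of Pande *et al.* (2012) and the usual finite-volume form of the Boussinesq equation on a horizontal bed. Fluxes controlled by a third store are not covered.

A *tank model* uses only the threshold outlets of Sugawara (1995),

$$J=k\max\{x-c,0\},\qquad 0<k\le1,\quad c\ge0.$$

It is *feed-forward* if the directed graph of its exchanges has no cycle.

## COMPLEXITY MEASURES THAT NO NETWORK CAN INCREASE

Suppose that one model is run in several experiments, indexed by a finite partially ordered set $\Omega$. Each storage or flow is then a function on $\Omega$. Let $\mathcal I$ be the set of nonnegative, nondecreasing functions on $\Omega$. Let $\mathcal L$ be the family of upper sets, that is, sets whose indicators lie in $\mathcal I$. If the order is trivial, all subsets and all nonnegative functions qualify. We write $\langle z,w\rangle=\sum_\omega z(\omega)w(\omega)$.

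Consider functions $\varphi:\mathcal L\to[0,\infty)$ that vanish on the empty set and are *submodular*:

$$\varphi(\emptyset)=0,\qquad \varphi(A\cup B)+\varphi(A\cap B)\le\varphi(A)+\varphi(B). \tag{2}$$

The complexity of $z\in\mathcal I$ is the sum of the complexities of its layers:

$$\hat\varphi(z)=\int_0^\infty\varphi(\{z>\theta\})\,d\theta .$$

**Lemma 1: (One exchange):** Let $\varphi$ satisfy (2), let $J$ satisfy Assumption A(2), and let $x,y\in\mathcal I$. Then

$$\hat\varphi\big(x-J(x,y)\big)+\hat\varphi\big(y+J(x,y)\big)\le\hat\varphi(x)+\hat\varphi(y).$$

**Theorem 1: (Complexity balance):** Let Assumptions A(1) and A(2) hold, and let $\varphi$ satisfy (2). If all $S_i(t-1)$ and $u_i(t)$ lie in $\mathcal I$, then so do all $S_i(t)$ and $Q_j(t)$, and

$$\sum_i\hat\varphi(S_i(t))+\sum_j\hat\varphi(Q_j(t))\le\sum_i\hat\varphi(S_i(t-1))+\sum_i\hat\varphi(u_i(t)). \tag{3}$$

Both statements are proved in Appendix A. With one experiment, (3) is the water balance. With two, the function that equals 1 on singletons and 0 otherwise gives $\hat\varphi(z)=|z(1)-z(2)|$, and (3) is $\ell^1$ nonexpansiveness. With many experiments, (3) says more than either.

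## FROM NECESSARY CONDITIONS TO THE EXACT OUTPUT SPACE

A *history* is a sequence $\omega=(\omega_0,\omega_1,\dots)$, where $\omega_s\in[0,\infty)^p$ is the rainfall $s$ steps ago. Histories are ordered coordinatewise. The history one step earlier is $T\omega=(\omega_1,\omega_2,\dots)$, and the current rainfall is $u_i(\omega)=\omega_{0,i}$.

A *data set* is a finite set $\Omega$ of histories with $T\Omega\subseteq\Omega$. The histories occurring in finitely many records form a data set if each record is either finite and preceded by dry weather, or repeated periodically. The completely dry history produces no flow. For a data set we therefore require the functions in $\mathcal I$ to vanish there, and the sets in $\mathcal L$ to exclude it.

Let $Q^{(n)}(\omega)$ be the final discharge of a model run on $\omega_{n-1},\dots,\omega_0$. It is nondecreasing in $n$, because the model is order-preserving. Its limit $Q(\omega)$, shown to be finite in Appendix A, is the *output* of the model. For a record that starts dry this is the ordinary simulated discharge. For a periodic record it is the discharge after spin-up. The *output space* $\mathcal Q(\Omega)$ is the closure of the set of outputs of all models.

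A *complexity measure* on a data set is a function $\varphi:\mathcal L\to[0,\infty)$ that satisfies (2) and is not increased by delay:

$$\varphi(T^{-1}A)\le\varphi(A).$$

**Theorem 2: (Output space of all reservoir networks):** Let $\Omega$ be a data set, and consider all models satisfying Assumption A. For $Q=(Q_1,\dots,Q_q):\Omega\to\mathbb R^q$, the following are equivalent.

(a) $Q\in\mathcal Q(\Omega)$.

(b) Each $Q_j$ lies in $\mathcal I$, and every complexity measure satisfies

$$\sum_{j=1}^q\hat\varphi(Q_j)\le\sum_{i=1}^p\hat\varphi(u_i). \tag{4}$$

(c) For every $\varepsilon\in(0,1)$, some feed-forward tank model has output exactly $(1-\varepsilon)Q$ on $\Omega$.

Moreover, $\mathcal Q(\Omega)$ is a convex polytope. The infimum of the mean absolute error over all models is the value of a finite linear program.

The proof is in Appendix A. The theorem gives a dichotomy for observed runoff that increases with past rainfall. Either tank models fit it as closely as desired, or a single complexity measure rules out every network at once.

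**Corollary 1: (Tanks replace any monotone network):** Let a model satisfy Assumption A, and fix a horizon $L$, a rainfall bound $C_{\max}$ and a tolerance. Some feed-forward tank model reproduces its discharges within that tolerance during the first $L$ steps, for every rainfall sequence bounded by $C_{\max}$.

Over finite horizons, then, backwater, recirculation and general flux laws add nothing to what threshold tanks can represent. In this sense conceptual models do stand in for Boussinesq-type models.

## APPLICATIONS AND EXTENSIONS

### Examples

Take one inlet, one outlet and one periodic record, so that $T$ is a cyclic permutation. Sums below run over one period.

* The measure $\varphi(A)=|A|$ gives the volume $\sum_tQ(t)$.
* The measure $\varphi(A)=\min\{|A|,m\}$ gives the sum of the $m$ largest flows. It constrains the peak and the flow duration curve.
* The measure $\varphi(A)=|A\,\triangle\,T^{-s}A|$ gives the flashiness $\sum_t|Q(t)-Q(t-s)|$.

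The results below use a less familiar measure. Let $d=2r+1\ge3$ and $V=\mathbb F_2^d$. For $A\subseteq V$, let $\rho(A)$ be the dimension of the space of restrictions to $A$ of polynomials over $\mathbb F_2$ of degree at most $r$. Put

$$\psi(A)=\rho(A)+\rho(V\setminus A)-2^{d-1}.$$

Let $\sigma(\omega)=1$ if $\omega$ has at most $r$ nonzero coordinates, and $\sigma(\omega)=-1$ otherwise.

**Lemma 2: (An algebraic measure):** The function $\psi$ is nonnegative, satisfies (2), vanishes on $V$, and is invariant under affine bijections of $V$. For every affine hyperplane $H$, every affine bijection $\gamma$, and every $z\ge0$,

$$\psi(H)\le\frac{2^{d-1}}{\sqrt d},\qquad|\langle\sigma\circ\gamma,z\rangle|\le\hat\psi(z).$$

The next lemma limits how restrictive any measure can be. When $\varphi$ is defined on all subsets, extend $\hat\varphi$ to all real functions by $\hat\varphi(z+c)=\hat\varphi(z)+c\,\varphi(\Omega)$ for constants $c$.

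**Lemma 3: (Euclidean comparison):** Let $\varphi$ satisfy (2) on all subsets of $\Omega$. Suppose that $|f(\omega)-f(\omega')|^2\le\sum_i|z_i(\omega)-z_i(\omega')|^2$ for all $\omega,\omega'$. Then

$$\hat\varphi(f)+\hat\varphi(-f)\le\sum_i\big[\hat\varphi(z_i)+\hat\varphi(-z_i)\big].$$

### A catchment that no network can represent

Call a rainfall–runoff map *admissible* if it is causal and time-invariant, has finite memory, is nondecreasing in every rainfall value, and discharges exactly the volume of every finite storm.

Write $R(x)=\sum_ix_i$. Suppose that $F(0)=0$ and that both $F$ and $R-F$ are nondecreasing on $[0,\infty)^p$. The *two-step catchment*

$$y(t)=F(u(t))+(R-F)(u(t-1)) \tag{5}$$

releases part of the rain at once and the rest one step later. It is admissible.

We judge a model with one outlet by its long-run Nash–Sutcliffe efficiency,

$$\mathrm{NSE}=1-\frac1{\operatorname{Var}y}\,\liminf_{L\to\infty}\frac1L\sum_{t=1}^LE\big(y(t)-Q(t)\big)^2 .$$

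Here $\operatorname{Var}y$ is the stationary variance, or the variance over a period when rainfall is periodic. A perfect model has efficiency 1, and predicting the mean gives 0.

**Assumption B:** The number $p$ of sub-basins is even. The vectors $u(t)$ are independent and identically distributed, take finitely many values, and satisfy $u_{2i-1}(t)+u_{2i}(t)=1$ for each $i$.

Under this assumption storms have equal volume and differ in where they fall.

**Theorem 3: (Structural error):**

(i) For every even $p\ge900$ there are a rainfall process satisfying Assumption B and a two-step catchment with $\operatorname{Var}y>0$ such that every model satisfying Assumption A has

$$\mathrm{NSE}\le30/\sqrt p .$$

(ii) For every rainfall process satisfying Assumption B and every two-step catchment with $\operatorname{Var}y>0$, the supremum of the NSE over tank models is at least $1/\sqrt p$.

The proofs of the two lemmas and of the theorem are in Appendix A. In part (i) the data are free of noise and unlimited in length, and the model sees the rainfall of every sub-basin. The error comes entirely from the form of the model. Part (ii) shows that its order is the worst possible in this setting.

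### A single rain gauge

Maximal-length binary sequences are standard test signals in system identification. Identify $V$ with the field of $2^d$ elements. Let $\alpha$ generate its multiplicative group, and let $\ell$ be a nonzero $\mathbb F_2$-linear form. The sequence $u(t)=\ell(\alpha^t)\in\{0,1\}$ has period $N=2^d-1$. Let $\mathcal Q_N\subset\mathbb R^N$ be its output space for $p=q=1$.

**Theorem 4: (Structural error and convergence bound for one gauge):** Let $d\ge3$ be odd, and consider all models satisfying Assumption A with $p=q=1$.

(i) There is an admissible catchment, depending only on $u(t),\dots,u(t-N)$, on which every model has $\mathrm{NSE}\le8/\sqrt d$ under this rainfall.

(ii) If $d>100$ and rainfall instead consists of independent fair bits, every model has long-run expected mean absolute error at least $4^{-N}/N$ on the same catchment.

(iii) Let the observations $y(1),\dots,y(N)\in[0,1]$ be independent, and let $\xi(Q)=N^{-1}\sum_t|y(t)-Q(t)|$ be the empirical risk. For an absolute constant $C$,

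$$E\sup_{Q\in\mathcal Q_N}|\xi(Q)-E\xi(Q)|\le\frac{C}{\sqrt{\log N}} .$$

The proof is in Appendix A. By part (iii), on this record no number of stores allows a network to fit noise once $N$ is large.

## DISCUSSION AND CONCLUSIONS

For networks of monotone two-store exchanges, the output space on a finite data set is a polytope described by monotonicity and by the inequalities (4). Feed-forward tank models fill it densely. It can be much smaller than the set allowed by causality, monotonicity and mass balance.

The flux $F$ in (5) responds to many sub-basins at once. Theorem 3 shows that such a flux cannot in general be replaced by pairwise exchanges, however many are used. This is a worst-case counterpart of the finding of Wang & Gupta (2026), although it does not explain their data. The proof of Theorem 3(i) does not use time-invariance of the model, so prescribed seasonal variation of the flux laws does not help either.

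The results have limits. The linear program can be exponentially large, and we give no useful bound on the number of tanks. Our catchments are mathematical constructions, and we do not know whether real ones violate (4) appreciably. For a single gauge with independent rainfall we prove only a positive, very small, error floor. Whether the efficiency can tend to zero in that case remains open. So does uniform convergence over all networks under independent rainfall.

## APPENDIX A: PROOFS

We first recall the greedy description of $\hat\varphi$. Call a listing of $\Omega$ *compatible* if its initial segments are upper sets. Its increment vector is

$$g(\omega)=\varphi(P\cup\{\omega\})-\varphi(P),$$

where $P$ is the set of points listed before $\omega$. For $A\in\mathcal L$ and $\omega\in A$, submodularity gives $g(\omega)\le\varphi((P\cap A)\cup\{\omega\})-\varphi(P\cap A)$. Summing over $A$ gives $\langle g,1_A\rangle\le\varphi(A)$, with equality for initial segments.

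Each $z\in\mathcal I$ is nonincreasing along some compatible listing, whose increment vector we denote by $g_z$. Integration over levels gives

$$\langle g_z,z\rangle=\hat\varphi(z),\qquad\langle g_z,w\rangle\le\hat\varphi(w)\quad(w\in\mathcal I). \tag{A1}$$

Thus $\hat\varphi$ is a maximum of finitely many linear forms. It is continuous, subadditive and positively homogeneous. The same holds for its extension to real functions, since $\langle g,1\rangle=\varphi(\Omega)$.

**Proof of Lemma 1:** Fix $\lambda\in(0,1)$, and put $j=\lambda J(x,y)$, $X=x-j$ and $Y=y+j$. The law $\lambda J$ satisfies (1), so $X,Y\in\mathcal I$. We claim that

$$X(\omega)\ge X(\omega')\ \text{ and }\ Y(\omega)\le Y(\omega')\quad\Longrightarrow\quad j(\omega)\ge j(\omega'). \tag{A2}$$

Suppose instead that $\delta=j(\omega')-j(\omega)>0$. The hypotheses give $x(\omega')-x(\omega)\le\delta$ and $y(\omega)-y(\omega')\le\delta$. Then (1) gives $\delta\le\lambda\delta$, a contradiction.

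Transform the listing for $Y$ into the listing for $X$ by adjacent swaps, swapping only pairs on which the two listings disagree. Comparable points are never swapped, so every intermediate listing is compatible.

Consider a swap that moves $\omega$ ahead of $\omega'$. This pair satisfies the hypotheses of (A2), so $j(\omega)\ge j(\omega')$. The swap changes only the increments at these two points and preserves their sum. By submodularity it does not lower the increment at $\omega$. Hence it does not lower $\langle g,j\rangle$.

It follows that $\langle g_X,j\rangle\ge\langle g_Y,j\rangle$. By (A1),

$$\hat\varphi(X)+\hat\varphi(Y)=\langle g_X,x\rangle+\langle g_Y,y\rangle-\langle g_X-g_Y,j\rangle\le\hat\varphi(x)+\hat\varphi(y).$$

Let $\lambda\to1$. □

**Proof of Theorem 1:** Every operation is order-preserving, so all contents stay in $\mathcal I$. By subadditivity, adding the rain raises $\sum_i\hat\varphi(S_i)$ by at most $\sum_i\hat\varphi(u_i)$. By Lemma 1, no exchange raises it. Emptying the outlets lowers it by exactly $\sum_j\hat\varphi(Q_j)$. □

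**Proof of Theorem 2:** It is clear that (c) implies (a).

*(a) implies (b).* Let $S^{(n)}(\omega)$ be the storages at the end of the run that defines $Q^{(n)}(\omega)$. They arise in one step from $S^{(n-1)}(T\omega)$ and $u(\omega)$. If $z\in\mathcal I$, then $z\circ T\in\mathcal I$, and every complexity measure satisfies $\hat\varphi(z\circ T)\le\hat\varphi(z)$. Apply Theorem 1 on the non-dry histories and sum over $n$. Since $S^{(0)}=0$ and $\hat\varphi\ge0$,

$$\frac1L\sum_{n=1}^L\sum_j\hat\varphi\big(Q_j^{(n)}\big)\le\sum_i\hat\varphi(u_i).$$

The function equal to 1 on all nonempty sets is a complexity measure, with $\hat\varphi(z)=\max z$. So the nondecreasing sequence $Q_j^{(n)}$ is bounded by $\sum_i\max u_i$. Letting $L\to\infty$ gives (4) for the output of any model. Condition (b) is closed, so it holds throughout $\mathcal Q(\Omega)$.

*(b) implies (c).* The proof has four steps.

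*Step 1: duality.* Work with vectors indexed by the nonempty sets in $\mathcal L$, with unit vectors $e_A$ and the convention $e_\emptyset=0$. For $z\in\mathcal I$, let $m_z(A)$ be the length of $\{\theta>0:\{z>\theta\}=A\}$. Then

$$z=\sum_Am_z(A)1_A,\qquad\hat\varphi(z)=\varphi\cdot m_z .$$

Put $\mu=\sum_im_{u_i}$ and $\nu=\sum_jm_{Q_j}$. Define three kinds of *moves*:

$$e_{A\cup B}+e_{A\cap B}-e_A-e_B\ \ (\text{sort}),\qquad e_{T^{-1}A}-e_A\ \ (\text{delay}),\qquad-e_A\ \ (\text{discard}).$$

A vector $\varphi$ is a complexity measure exactly when its product with every move is nonpositive. By (4), each such vector satisfies $\varphi\cdot(\nu-\mu)\le0$. Farkas' lemma therefore gives finitely many moves $w_h$ and numbers $c_h\ge0$ with

$$\nu-\mu=\sum_hc_hw_h. \tag{A3}$$

*Step 2: tanks perform the moves.* A *parcel* of type $A$ and size $a$ is a store that holds $a1_A(\omega)$ at a given place in the exchange list, whenever the current history is $\omega\in\Omega$. A *stock* is a nonnegative vector recording the total size of the parcels of each type. Outlets with $c=0$ split parcels in any proportion, and merge them.

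Let $0=\theta_0<\dots<\theta_m$ consist of zero and the values of $u_i$ on $\Omega$. Draw off from inlet $i$ the excess over $\theta_{m-1},\dots,\theta_0$ in turn. This produces the parcels $(\theta_l-\theta_{l-1})1_{\{u_i\ge\theta_l\}}$. Doing so at every inlet produces the stock $\mu$.

A move can be applied with coefficient $a$ whenever the parcels it consumes are in stock:

* To sort, pour $a1_A$ and $a1_B$ into a new store and draw off the excess over $a$. The excess is $a1_{A\cap B}$, and $a1_{A\cup B}$ remains.
* To delay, empty a dedicated memory store into a new store, and then pour $a1_A$ into the memory store. The new store holds $a1_A(T\omega)$.
* To discard, pour the parcel into a loss store.

At the end of each step, send whatever remains outside the memory stores and outlets to the loss store. The resulting tank model is feed-forward. By induction along the list, each parcel depends on only finitely many recent rainfalls. Since $T\Omega\subseteq\Omega$, it has the stated content in every sufficiently long run on a history in $\Omega$.

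Thus tanks realize every stock that is *reachable* from $\mu$ by finitely many such moves. Sequences of moves can be scaled, and can be run side by side.

*Step 3: a little of every type.* Call a type *available* if it has positive size in some stock reachable from $\mu$. By averaging, one reachable stock $\kappa$ is positive on all available types. Hence nonempty unions, intersections and delays of available types are available.

Let $\omega\in\Omega$ be non-dry. Whenever $\omega_{s,i}>0$, the type $\{u_i\ge\omega_{s,i}\}$ occurs in $\mu$, because $\omega_{s,i}=u_i(T^s\omega)$. Moreover,

$$\{\omega'\in\Omega:\omega'\ge\omega\}=\bigcap_{(s,i):\,\omega_{s,i}>0}T^{-s}\{u_i\ge\omega_{s,i}\}.$$

Only finitely many distinct sets occur in this intersection, so the set on the left is available. Every nonempty member of $\mathcal L$ is a union of such sets. Therefore all coordinates of $\kappa$ are positive.

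*Step 4: recycling.* The moves in (A3) may consume types that are absent from $\mu$. We lend these from a small reserve. Convert $\varepsilon\mu$ into $\varepsilon\kappa$. Then perform $M$ rounds, each of which applies every $w_h$ with coefficient $(1-\varepsilon)c_h/M$. After $l$ rounds the stock is

$$\varepsilon\kappa+(1-\varepsilon)\Big[\Big(1-\frac lM\Big)\mu+\frac lM\nu\Big]\ge\varepsilon\kappa .$$

One round consumes at most $2\sum_hc_h/M$ of any type. For large $M$ this is less than every coordinate of $\varepsilon\kappa$, so all the moves can be performed.

The final stock is $\varepsilon\kappa+(1-\varepsilon)\nu$. Discard $\varepsilon\kappa$, and pour the parcels $(1-\varepsilon)m_{Q_j}$ into outlet $j$. The output is $(1-\varepsilon)Q$.

*The polytope.* Consider all $Q$ of the form $Q_j=\sum_A\nu_j(A)1_A$, where $\nu_j\ge0$ and $\sum_j\nu_j-\mu$ is a nonnegative combination of moves. By Step 1, every $Q$ satisfying (b) has this form. Conversely, every such $Q$ satisfies (b), because $\hat\varphi(Q_j)\le\varphi\cdot\nu_j$. So $\mathcal Q(\Omega)$ is a bounded linear image of an explicit polyhedron, and minimizing the mean absolute error over it is a linear program. □

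**Remark (one-step version):** Let $\Omega$ be a finite set of nonzero rainfall vectors, ordered coordinatewise. Suppose that the $Q_j\in\mathcal I$ satisfy (4) for every nonnegative $\varphi$ obeying (2). Steps 1–4 apply with the delay moves omitted and with $s=0$ in Step 3. They give a tank model without memory stores that discharges $(1-\varepsilon)Q(\omega)$ in any step whose rainfall is $\omega$.

**Proof of Corollary 1:** Choose a finite $\delta$-net of $[0,C_{\max}]^{pL}$ in the $\ell^1$ norm. Let $\Omega$ consist of the histories in these records, each preceded by dry weather. Apply Theorem 2(c) to the output of the given model. Both models are $\ell^1$ nonexpansive by Theorem 1. On any record, their discharges therefore differ in total by at most $2\delta+\varepsilon pLC_{\max}$. □

**Proof of Lemma 2:** The function $\rho$ is the rank function of the point evaluations on a space of dimension $\sum_{i\le r}\binom di=2^{d-1}$. It is therefore submodular, with $\rho(V)=2^{d-1}$. Hence $\psi$ is submodular and nonnegative, and vanishes on $\emptyset$ and $V$. Affine substitutions preserve degree, which gives the invariance.

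An affine hyperplane and its complement each have rank $\sum_{i\le r}\binom{2r}i$. Thus

$$\psi(H)=\binom{2r}r\le\frac{4^r}{\sqrt{2r+1}}=\frac{2^{d-1}}{\sqrt d}.$$

Now let $\eta:V\to\{\pm1\}$ be arbitrary, and put $B=\{\eta=1\}$. Removing a point lowers the rank by at most one. Hence $\rho(A)\ge\rho(B)-|B\setminus A|$ and $\rho(V\setminus A)\ge\rho(V\setminus B)-|A\setminus B|$. Adding these inequalities gives

$$\langle\eta,1_A\rangle\le\psi(A)+D_\eta,\qquad D_\eta=\big(|B|-\rho(B)\big)+\big(2^{d-1}-\rho(V\setminus B)\big)\ge0. \tag{A4}$$

For $\eta=\sigma$, the evaluation matrix of the multilinear monomials of degree at most $r$ on $B$ is triangular with unit diagonal, when both are ordered by inclusion. So $\rho(B)=|B|=2^{d-1}$. The complement of $B$ is its translate by $(1,\dots,1)$ and has the same rank. Thus $D_\sigma=D_{-\sigma}=0$. Integrate (A4) over the level sets of $z$, and use affine invariance. □

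**Proof of Lemma 3:** Integrating (2) over levels gives $\hat\varphi(z\vee w)+\hat\varphi(z\wedge w)\le\hat\varphi(z)+\hat\varphi(w)$. Let $\Phi$ be the convolution of the Lipschitz function $\hat\varphi$ with a narrow Gaussian density. Its Hessian is bounded and has nonpositive off-diagonal entries. The rows sum to zero, because $\Phi$ has constant slope along the constant functions. Consequently

$$\nabla^2\Phi(v,v)=\sum_{\{\omega,\omega'\}}b_{\omega\omega'}\big(v(\omega)-v(\omega')\big)^2,$$

with coefficients $b_{\omega\omega'}\ge0$ that depend on the point of evaluation.

Let $G_0,G_1,\dots$ be independent standard normal variables, and put $Z_s=\sqrt s\,G_0f+\sqrt{1-s}\sum_iG_iz_i$. Gaussian integration by parts gives

$$\frac d{ds}E\Phi(Z_s)=\frac12E\Big[\nabla^2\Phi(f,f)-\sum_i\nabla^2\Phi(z_i,z_i)\Big]\le0 .$$

Removing the smoothing and using subadditivity, we get $E\hat\varphi(G_0f)\le\sum_iE\hat\varphi(G_iz_i)$. Finally, $E\hat\varphi(Gz)=(2\pi)^{-1/2}[\hat\varphi(z)+\hat\varphi(-z)]$. □

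**Proof of Theorem 3:** (i) Let $d$ be the largest odd integer not exceeding $p/12$, and put $n=p/2\ge6d$.

*The rainfall.* Choose linear forms $\ell_1,\dots,\ell_n$ on $V$ independently and uniformly. For $\omega\ne0$, Hoeffding's inequality bounds the probability that fewer than $n/4$ of them equal 1 at $\omega$ by $e^{-n/8}$. Since $2^de^{-n/8}<1$, we can fix forms for which this happens at no $\omega\ne0$.

Define $x^\omega\in\{0,1\}^p$ by $x^\omega_{2i-1}=\ell_i(\omega)$ and $x^\omega_{2i}=1-\ell_i(\omega)$. Patterns with different indices are at $\ell^1$ distance at least $p/4$, and each has norm $p/2$. Let $u(t)=x^{W_t}$, where the $W_t$ are independent and uniform on $V$.

*The catchment.* Put $a=p/16$, $f(0)=0$ and $f(x^\omega)=a\sigma(\omega)$. These values are $\frac12$-Lipschitz in $\ell^1$. Extend them by

$$f(x)=\min_{x'}\big\{f(x')+\tfrac12\|x-x'\|_1\big\}, \tag{A5}$$

where $x'$ ranges over the points at which $f$ was prescribed. Then $F=R/2+f$ and $R-F=R/2-f$ are nondecreasing and vanish at 0. For $t\ge2$, (5) becomes

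$$y(t)=p/2+av_t,\qquad v_t=\sigma(W_t)-\sigma(W_{t-1}).$$

Thus $Ev_t^2=2$, $E[v_ty(t)]=2a$ and $\operatorname{Var}y=2a^2$.

*The bound.* Fix a model and a time $t$, and condition on all $W_s$ with $s\ne t$. Regard the values of $W_t$ as experiments, with the trivial order. The storages at time $t-1$ and the rainfall at time $t+1$ are constant on $V$, so $\hat\psi$ vanishes on them. Each $u_i(t)$ is constant or is the indicator of an affine hyperplane. Two applications of Theorem 1 give

$$\hat\psi(Q(t))+\hat\psi(Q(t+1))\le p\,2^{d-1}/\sqrt d .$$

By Lemma 2, after removing the conditioning,

$$\big|E[\sigma(W_t)Q(t)]\big|+\big|E[\sigma(W_t)Q(t+1)]\big|\le\frac p{2\sqrt d}=\frac{8a}{\sqrt d}.$$

Summing over $t$ gives $\sum_{t=2}^LE[v_tQ(t)]\le8aL/\sqrt d$. Hence

$$\liminf_{L\to\infty}\frac1L\sum_{t=2}^LE\big[v_t(y(t)-Q(t))\big]\ge2a\Big(1-\frac4{\sqrt d}\Big)>0 .$$

By the Cauchy–Schwarz inequality, the long-run mean squared error is at least $2a^2(1-4/\sqrt d)^2$. Therefore $\mathrm{NSE}\le8/\sqrt d$. For $p\ge900$ we have $d>p/12-2>0.08p$, so $8/\sqrt d<30/\sqrt p$.

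(ii) Let $\Omega$ be the set of possible rainfall vectors. They all have sum $p/2$, so their order is trivial. The function $f=F-R/2$ satisfies $|f|\le p/4$ on $\Omega$, and

$$|f(x)-f(x')|\le\tfrac12\|x-x'\|_1\le\tfrac12\sqrt p\,\|x-x'\|_2 .$$

Put $Q_\pm=p/4\pm f/\sqrt p\ge0$. If $i'$ is the partner of $i$ in Assumption B, then $\hat\varphi(-u_i)=\hat\varphi(u_{i'})-\varphi(\Omega)$. Lemma 3, applied to $2f/\sqrt p$, gives

$$\hat\varphi(Q_+)+\hat\varphi(Q_-)\le\frac p2\varphi(\Omega)+\frac12\sum_i\big[\hat\varphi(u_i)+\hat\varphi(-u_i)\big]=\sum_i\hat\varphi(u_i).$$

By the Remark, tanks produce $(1-\varepsilon)Q_+$ and $(1-\varepsilon)Q_-$ within one step. Delay the second flow by one step and merge it with the first. For $t\ge2$ the discharge is

$$(1-\varepsilon)\Big[\frac p2+\frac{y(t)-p/2}{\sqrt p}\Big],$$

and $Ey(t)=p/2$. As $\varepsilon\to0$, the efficiency tends to $1-(1-p^{-1/2})^2\ge p^{-1/2}$. □

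**Proof of Theorem 4:** Identify $\omega\in V$ with the history $(\ell(\alpha^{-s}\omega))_{s\ge0}$. Then $V$ is a data set, 0 is the dry history, and the nonzero points are the $N$ phases of the record. The map $T$ is multiplication by $\alpha^{-1}$, which is a linear bijection. So $\psi$ restricts to a complexity measure. The current rainfall is the indicator of an affine hyperplane. By Theorem 2, every $Q\in\mathcal Q(V)$ satisfies

$$Q(0)=0,\qquad0\le Q\le1,\qquad\hat\psi(Q)\le2^{d-1}/\sqrt d. \tag{A6}$$

(i) For an affine bijection $\gamma$, put $\tau=\sigma\circ\gamma$ and $v=\tau-\tau\circ T$. The affine group is doubly transitive. For uniformly random $\gamma$, each $\omega\ne0$ therefore has $v(\omega)\ne0$ with probability $2^{d-1}/N$. Fix $\gamma$ with $\langle v,v\rangle\ge2^{d+1}$. Note that $v(0)=0$ and $\langle v,1\rangle=0$. By Lemma 2,

$$|\langle v,z\rangle|\le2\hat\psi(z)\qquad(z\ge0). \tag{A7}$$

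For any rainfall sequence, let $x(t)=N^{-1}(u(t),\dots,u(t-N+1))$. Denote its value on the history $\omega$ by $x^\omega$. These $2^d$ vectors are at mutual $\ell^1$ distance $\bar u=2^{d-1}/N>\frac12$.

Put $f(0)=0$ and $f(x^\omega)=\tau(\omega)/8$ for $\omega\ne0$. Extend $f$ by (A5), and let $F=R/2+f$. The catchment

$$y(t)=F(x(t))+(R-F)(x(t-1))$$

is admissible. On the nonzero phases it gives $y=\bar u+v/8$. Summing over these phases,

$$\sum(y-Q)^2\ge\tfrac1{64}\langle v,v\rangle-\tfrac14\langle v,Q\rangle .$$

By (A6) and (A7), $\mathrm{NSE}\le16\langle v,Q\rangle/\langle v,v\rangle\le8/\sqrt d$.

(ii) Condition on the rainfall up to any time, which we call time 0. Consider the $2^d$ continuations $u(s)=\ell(\alpha^s\omega)$, $1\le s\le2N$, indexed by $\omega\in V$. They start from the same storages, so Theorem 1 gives

$$\sum_{s=1}^{2N}\hat\psi(Q(s))\le N2^d/\sqrt d .$$

Some $s$ with $N<s\le2N$ therefore has $\hat\psi(Q(s))\le2^d/\sqrt d$. Relabel the experiments by $\alpha^s\omega$, which preserves $\psi$.

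By (A7), $\langle v,Q(s)\rangle\le2^d/5$. At time $s$ the catchment has forgotten the common past, so $\langle v,y(s)\rangle=\langle v,v\rangle/8\ge2^d/4$. As $|v|\le2$, the absolute errors at time $s$, summed over the experiments, total at least $2^d/40\ge1$.

Each continuation has probability $4^{-N}$. The expected absolute error, summed over $N<s\le2N$, is thus at least $4^{-N}$. The starting time was arbitrary, and the claim follows.

(iii) Let $\eta$ consist of independent fair signs on $V$. Integrating (A4) over levels in $[0,1]$ and using (A6) gives

$$E\sup_{Q\in\mathcal Q(V)}\langle\eta,Q\rangle\le2^{d-1}/\sqrt d+ED_\eta. \tag{A8}$$

Let $B_s$ contain each point of $V$ independently with probability $s$. Let $P(s)$ be the probability that adding 0 to $B_s\setminus\{0\}$ does not raise its rank. By translation invariance,

$$\frac d{ds}E\rho(B_s)=2^d\big(1-P(s)\big).$$

Since $\rho(V)=2^{d-1}$, it follows that

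$$ED_\eta=2^{d+1}\int_0^{1/2}P(s)\,ds=2^{d+1}\int_{1/2}^1\big(1-P(s)\big)\,ds .$$

The event defining $P$ is increasing, so $P$ is nondecreasing. One of these two integrands therefore equals $\min\{P,1-P\}$ throughout its range.

The event is also invariant under the linear group, which acts transitively on $V\setminus\{0\}$. By the first result in Appendix B,

$$\int_0^1\min\{P,1-P\}\,ds\le\int_0^{1/2}\frac{c\log(1/(2\delta))}{\log N}\,d\delta=\frac c{2\log N}.$$

The right side of (A8) is thus $O(N/\sqrt{\log N})$. The second result in Appendix B completes the proof. □

## APPENDIX B

**Sharp thresholds (Friedgut & Kalai 1996, Theorem 2.1):** There is an absolute constant $c$ with the following property. Let an increasing event on $\{0,1\}^N$ be invariant under a transitive group of permutations. Let $P(s)$ be its probability when the coordinates independently equal 1 with probability $s$. For $0<\delta<\frac12$, the interval on which $\delta<P(s)<1-\delta$ has length at most $c\log(1/(2\delta))/\log N$.

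**Symmetrization and contraction (a standard consequence of Ledoux & Talagrand 1991, Lemma 6.3 and Theorem 4.12):** Let $K\subset\mathbb R^N$ be bounded and contain 0. Let $y(1),\dots,y(N)\in[0,1]$ be independent, let $\xi(Q)=N^{-1}\sum_t|y(t)-Q(t)|$, and let $\eta$ consist of independent fair signs. Then

$$E\sup_{Q\in K}|\xi(Q)-E\xi(Q)|\le\frac2{\sqrt N}+\frac8N\,E\sup_{Q\in K}\langle\eta,Q\rangle .$$
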